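# The Landscape of Penalty-Based Bilevel Optimization with Random Coupled Constraints: A Sharp Threshold for Spurious Minima and Constant Step Sizes Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for bilevel optimization (BLO) replace the hyper-objective by a surrogate $F_\gamma$, and their theory increases the penalty $\gamma$ as the target accuracy improves. We determine what this does to the landscape when the lower level is strongly convex and has $n$ i.i.d. soft coupled constraints, with smooth data, random offsets of positive Lipschitz density, and fixed dimensions.

The critical penalty has order $n/\log n$. Assume that the constraint normals have a bounded density and point in all directions, and let $n/(\gamma\log n)\to s<\infty$. Take a ball on which the upper-level objective has a nonzero gradient in the lower-level variable at the population solution. With probability tending to one, the local minimizers of $F_\gamma$ in this ball occupy $n^{d_x-s\min I+o(1)}$ grid cells of side $1/n$ if the exponent is positive. If it is negative, the ball contains no stationary point. Here $d_x$ is the upper-level dimension, and $I$ is an explicit rate function whose zeros are the population stationary points. In particular, the exact hyper-objective has local minimizers in every such ball.

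Below the critical order, a fully single-loop, multiplier-free penalty method with step sizes independent of $\gamma$ and $n$ reduces the average squared population gradient mapping to $\mathcal O(T^{-1}+\gamma^{-2}+\gamma\log n/n)$ in $T$ iterations, with high probability.

**Keywords** Bilevel optimization · Penalty methods · Optimization landscape · Large deviations

## 1 Introduction

We consider BLO problems whose lower level (LL) has one soft coupled constraint for each data point:

$$
\begin{aligned}
&\min_{x\in\mathcal X}\ \phi(x):=f(x,y^0(x)),\quad\text{where }y^0(x)\text{ solves}\\
&\min_{y,\ \zeta\ge0}\ \frac1n\sum_{i=1}^n\big(r_i(x,y)+\zeta_i\big)\quad\text{s.t.}\quad c_i(x,y)-\xi_i\le\zeta_i,\quad i=1,\dots,n.
\end{aligned}\tag{1}
$$

Such lower levels arise in quantile regression, hinge-loss learning and stochastic programming with simple recourse. Eliminating the slacks gives the LL objective $g=\frac1n\sum_i(r_i+[c_i-\xi_i]_+)$.

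Value-function penalty methods [2–4] minimize

$$
F_\gamma(x):=\gamma\big(v_{1/\gamma}(x)-v_0(x)\big),\qquad v_\sigma(x):=\min_y\ g(x,y)+\sigma f(x,y).\tag{2}
$$

This function tends to $F_\infty:=\phi$ as $\gamma\to\infty$. The usual analysis treats a large penalty as a purely computational cost, because it forces a step size of order $1/\gamma$.

Jiang, Xiao, Chen and Chen [1] sought to remove this cost. They observed that constant step sizes work on constrained examples, and that moderate penalties suffice in practice. As an explanation they proposed that $F_\gamma$ is smooth uniformly in $\gamma$.

That explanation fails when the active set changes. Take the example from their Figure 1, with $f=y$, LL objective $(x-y)^2$ and $y\in[-\frac12,\frac12]$. Then

$$\nabla F_\gamma(x)=2\gamma\Big(\operatorname{Proj}(x)-\operatorname{Proj}\big(x-\tfrac1{2\gamma}\big)\Big),$$

which has slope $-2\gamma$ just to the right of $x=\frac12$. So Theorem 1 of [1] does not hold as stated. Its coupled-constraint counterpart assumes strict complementarity at every $x$, which keeps the active coupled constraints fixed.

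This leaves the underlying question open. When data cause many changes of the active set, for which penalties does $F_\gamma$ behave like a smooth function, and what happens beyond them? We answer it for (1) with random data. Throughout, $\bar\phi$ denotes the smooth *population* hyper-objective, obtained by replacing $g$ with its expectation.

### 1.1 Main contributions

All results are for fixed dimensions under Assumptions 1–2 of Sec. 2. Contributions C1 and C2 also need Assumption 3 on the constraint normals. They concern *non-flat* points, where $\nabla_yf$ is nonzero at the population LL solution.

**C1) A sharp landscape law.** Theorem 1 gives the exact exponent for the number of grid cells containing local minimizers of $F_\gamma$, in terms of a rate function $I$. In a non-flat ball whose closure contains no population stationary point, stationary points and local minimizers appear at the same penalty,

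$$\gamma_c=\frac{\min I}{d_x}\cdot\frac n{\log n}.$$

**C2) The exact problem has local minimizers throughout the non-flat region.** This holds for $\phi$, and for $F_\gamma$ whenever $\gamma\gg n/\log n$ (Corollary 1). For large $n$, local optimality therefore does not show that a point is near a good solution. Neither do the Clarke and Goldstein notions of stationarity.

**C3) Constant step sizes below the threshold.** For $1\ll\gamma\ll n/\log n$, all subgradients of $F_\gamma$ are uniformly close to the Lipschitz field $\nabla\bar\phi$ (Proposition 1). A single-loop method without multipliers then attains the rate of gradient descent, down to a statistical floor (Theorem 2). If $\bar\phi$ is gradient dominated, the method nearly minimizes $\phi$ globally, despite C2.

| Penalty | Landscape of $F_\gamma$ at non-flat points, as $n\to\infty$ |
|---|---|
| $1\ll\gamma\ll n/\log n$ | Stationary points occur only where $\nabla\bar\phi$ is small |
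| $\gamma\sim n/(s\log n)$ | Local minimizers fill $\{I<d_x/s\}$; stationary points avoid $\{I>d_x/s\}$ |
| $\gamma\gg n/\log n$, or $\gamma=\infty$ | Local minimizers lie in every fixed ball |

*Table 1: The three regimes.*

### 1.2 Prior art

**Penalty methods.** Without LL constraints, $F_\gamma$ is uniformly smooth [5]. With coupled constraints, reaching squared gradient norm $\epsilon$ takes $\mathcal O(\epsilon^{-1.5})$ outer iterations in [4]. The single-loop method of [6] has the same order for linear constraints. Lifted KKT guarantees are given in [7]. These results apply to deterministic instances. Our $\mathcal O(\epsilon^{-1})$ rate is for random instances and for accuracies above the floor.

**Stationarity of the hyper-objective.** Goldstein stationarity of $\phi$ is the target of [8, 9]. Yang, Jiang and Yue [10] show that a penalty iteration can miss Clarke stationarity, and they restore it by randomization. Smooth BLO problems with dense local minimizers can be constructed deliberately [11]. Here local minimizers become dense for typical data and a strongly convex LL problem.

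**Empirical landscapes.** Smooth empirical risks inherit the population landscape [12], whereas nonsmooth ones need not [13, 14]. The closest result that we know is by Wang, Díaz and Jiang [14], who find spurious empirical minimizers near population saddles. Our minimizers also occur where the population gradient is large, and we locate the penalty at which they appear.

**Probabilistic ideas.** The scale $\log n/n$ is that of the Erdős–Rényi law [15] and its versions for empirical processes [16]. It also governs numerical differentiation of sample averages [18], and Lemma 2(b) is a standard estimate of the type in [17]. We combine three further ideas:

- conditioning on an optimal basis, familiar from regression quantiles [19];
- counting by local modification, as in Kesten's pattern theorem [20];
- the tracking analysis of single-loop implicit differentiation [21].

### 1.3 Notations and general preliminaries

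Write $z=(x,y)\in\mathbb R^d$ with $d=d_x+d_y$, and set

$$V=\{0\}\times\mathbb R^{d_y},\qquad\sigma=1/\gamma,\qquad h=\frac{\log n}n,\qquad\omega(\delta)=\frac1{\log(1/\delta)}.$$

Let $y^\sigma(x)$ be the minimizer defining $v_\sigma(x)$, and let $z^\sigma(x)=(x,y^\sigma(x))$. For finite $\gamma$, *stationary* means Clarke stationary. Constants $C$, and those in $\mathcal O(\cdot)$, may depend on the problem and its dimensions but not on $n$ or $\gamma$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Preliminaries of Penalty Methods with Random Constraints

Let $(W_i,\xi_i)$ be i.i.d. copies of $(W,\xi)$, and put $r_i=r(\cdot;W_i)$ and $c_i=c(\cdot;W_i)$.

**Assumption 1 (Upper level).** The set $\mathcal X$ is compact and convex with nonempty interior, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Lower level).** The functions $r(\cdot;W)$ and $c(\cdot;W)$ are $C^3$. On bounded sets, they and their first three derivatives are bounded uniformly in $W$. In $y$, the function $r$ is $\mu$-strongly convex and $c$ is convex. The offset $\xi$ is integrable and independent of $W$. It has a positive, bounded, Lipschitz density $p$ and distribution function $P$.

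**Assumption 3 (Constraint normals).** For every $z$, the vector $\nabla c(z;W)$ has a density, bounded locally uniformly in $z$. Its law gives positive probability to every nonempty open cone.

An example is ridge-penalized quantile regression with features uniform on a ball and Gaussian noise, where the leader sets some coefficients and the follower fits the rest.

We always take $0\le\sigma\le\mu/(2L)$, so that $g+\sigma f$ is $\mu/2$-strongly convex in $y$. Its $y$-subgradients at $y=0$ are bounded on $\mathcal X$ by a deterministic constant $C_0$. Put $R=2(C_0+1)/\mu$. All LL solutions have norm at most $R$. Let $\mathcal Z$ be the closed unit neighborhood of $\mathcal X\times\{\|y\|\le R\}$.

The function $\bar g=\mathbb Eg$ has a Lipschitz Hessian on $\mathcal Z$. Let $\bar y(x)$ minimize $\bar g(x,\cdot)$, and put $\bar z(x)=(x,\bar y(x))$ and $\bar\phi=f\circ\bar z$. Implicit differentiation gives a unique $\bar u(x)\in V$ with

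$$\nabla f(\bar z)+\nabla^2\bar g(\bar z)\,\bar u=(\nabla\bar\phi(x),0).\tag{3}$$

The maps $\bar y$, $\bar u$ and $\nabla\bar\phi$ are Lipschitz on $\mathcal X$.

We will use a subgradient of $g$ and a count of nearly active constraints:

$$
\begin{aligned}
\Gamma(z)=(\Gamma_x,\Gamma_y)&:=\frac1n\sum_i\Big(\nabla r_i(z)+\mathbf 1\{c_i(z)>\xi_i\}\nabla c_i(z)\Big),\\
N(z,\rho)&:=\#\{i:|c_i(z)-\xi_i|\le\rho\}.
\end{aligned}
$$

**Lemma 1.** Under Assumptions 1–2, almost surely at most $d$ constraints are active at any point, and the following hold for $x\in\mathcal X$.

(a) $\|y-y^\sigma(x)\|\le\frac2\mu\|(\Gamma_y+\sigma\nabla_yf)(x,y)\|$, and the right side is $\mathcal O(1/n)$ at $y=y^\sigma(x)$. Also $\|z^\sigma-z^0\|\le C\sigma$.

(b) $F_\gamma(x)=\int_0^1f(z^{\tau\sigma}(x))\,d\tau$, including when $\gamma=\infty$.

(c) For finite $\gamma$, every Clarke subgradient $\pi$ of $F_\gamma$ at $x$ satisfies

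$$(\pi,0)=\nabla f(z^\sigma)+\gamma\big(\Gamma(z^\sigma)-\Gamma(z^0)\big)+\mathcal O(\gamma/n).$$

*Proof.* Any $d+1$ of the functions $c_i$ map $\mathbb R^d$ onto a null subset of $\mathbb R^{d+1}$. Almost surely their offsets avoid this set, which proves the first claim. Hence every subgradient of $g$ is within $C/n$ of $\Gamma$.

Strong convexity now gives (a). For its last bound, note that $\sigma\nabla_yf(z^0)$ is a $y$-subgradient of $g+\sigma f$ at $z^0$. Part (b) follows from $\partial_\sigma v_\sigma(x)=f(z^\sigma(x))$.

For (c), the minimax theorem gives

$$v_\sigma(x)=\max_{\lambda\in[0,1]^n}\min_y\Big\{\sigma f+\frac1n\sum_i\big(r_i+\lambda_i(c_i-\xi_i)\big)\Big\}.$$

The inner minimum and its $x$-gradient are jointly continuous in $(x,\lambda)$. For such a maximum over a compact set, the Clarke subdifferential is the convex hull of the active gradients [22, Theorem 2.1].

An optimal $\lambda$ makes the $y$-gradient vanish at $z^\sigma$, and it equals $\mathbf 1\{c_i>\xi_i\}$ on inactive constraints. So for every $\pi'\in\partial v_\sigma(x)$, the vector $(\pi',0)$ is within $C/n$ of $(\Gamma+\sigma\nabla f)(z^\sigma)$. Finally, $\partial F_\gamma\subseteq\gamma(\partial v_\sigma-\partial v_0)$. ∎

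**Lemma 2.** Under Assumptions 1–2, with probability $1-\mathcal O(n^{-2d})$ the following hold for all $z,z'\in\mathcal Z$.

(a) $N(z,\rho)\le Cn\rho$ for $\rho\ge h$. Also $N(z,\delta h)\le C\omega(\delta)\log n$ for $1/\log n\le\delta\le\frac12$.

(b) The error $\Xi=\Gamma-\nabla\bar g$ satisfies $\|\Xi(z)\|\le C\sqrt h$ and $\|\Xi(z)-\Xi(z')\|\le C\big(\sqrt{h\|z-z'\|}+h\big)$.

(c) Suppose also that Assumption 3 holds, and fix $K,\epsilon>0$ in advance. If $n^{-1+\epsilon}\le\|z-z'\|\le n^{-\epsilon}$, then at most $C$ indices are counted by both $N(z,Kh)$ and $N(z',Kh)$.

The proof is in Appendix A. We call a sample *regular* if it satisfies Lemma 2 and the finitely many Hoeffding bounds used in Lemma 5 below. A sample is regular with probability $1-\mathcal O(n^{-2d})$.

Since $\|\Gamma(z)-\Gamma(z')\|\le C\|z-z'\|+\frac CnN(z,C\|z-z'\|)$, regular samples satisfy

$$\|z-z'\|=\mathcal O(\delta h)\ \Longrightarrow\ \|\Gamma(z)-\Gamma(z')\|=\mathcal O(\omega(\delta)h),\qquad\tfrac1{\log n}\le\delta\le\tfrac12.\tag{4}$$

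Together with Lemma 1(a) and Lemma 2(b), this gives

$$
\|z^0(x)-\bar z(x)\|\le C\sqrt h,\qquad
\|z^\sigma(x)-z^\sigma(x')\|=\begin{cases}\mathcal O(h)&\text{if }\|x-x'\|=\mathcal O(h),\\ o(h)&\text{if }\|x-x'\|=\mathcal O(1/n).\end{cases}\tag{5}
$$

## 3 The Landscape of $F_\gamma$ at the Critical Penalty

Assumptions 1–3 hold throughout this section.

### 3.1 The rate function and the main theorem

Call $x$ *non-flat* if $\nabla_yf(\bar z(x))\neq0$. At a flat point the implicit part of $\nabla\bar\phi$ vanishes, which is the situation that the value-function-free method of [1] exploits.

Define a matrix $Q_x$ and a finite measure $\nu_x$ on $\mathbb R^d$ by

$$Q_x=\mathbb E\big[\nabla^2r+P(c)\nabla^2c\big],\qquad\int\psi\,d\nu_x=\mathbb E\big[p(c)\,\psi(\nabla c)\big],$$

where $r$, $c$ and their derivatives are evaluated at $(\bar z(x);W)$. Then $\nabla^2\bar g(\bar z)=Q_x+\int ww^\top d\nu_x(w)$, and the $yy$-block of $Q_x$ is at least $\mu$ times the identity.

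**Definition 1 (Rate function).** For $u\in V$ and $\theta\in\mathbb R^d$, let

$$b_x(u)=-\nabla f(\bar z(x))-Q_xu,\qquad\Lambda_x(u,\theta)=\int|w^\top u|\Big(e^{\operatorname{sgn}(w^\top u)\,\theta^\top w}-1\Big)d\nu_x(w).$$

The rate function is

$$I(x)=\inf_{u\in V}\ \sup_{\theta\in\mathbb R^d}\ \big\{\theta^\top b_x(u)-\Lambda_x(u,\theta)\big\}.$$

Write $H(\lambda)=\lambda\log\lambda-\lambda+1$. The next lemma is proved in Appendix B.

**Lemma 3.** On the non-flat points, $I$ is finite, nonnegative and continuous, and $I(x)=0$ if and only if $\nabla\bar\phi(x)=0$. For each non-flat $x$ and each $\epsilon>0$, there are $u\in V\setminus\{0\}$ and a measurable function $\lambda_0$, bounded above and away from zero on the support of $\nu_x$, such that

$$\Big(Q_x+\int\lambda_0\,ww^\top d\nu_x\Big)u=-\nabla f(\bar z(x)),\qquad\int|w^\top u|\,H(\lambda_0)\,d\nu_x\le I(x)+\epsilon.\tag{6}$$

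Partition $\mathbb R^{d_x}$ into grid cells of side $1/n$. Let $\mathcal N_{\min}(U)$ be the number of cells that contain a local minimizer of $F_\gamma$ lying in $U$. For finite $\gamma$, define $\mathcal N_{\rm stat}(U)$ in the same way for stationary points.

**Theorem 1 (Landscape law).** Suppose Assumptions 1–3 hold. Let $\gamma=\gamma_n\in(0,\infty]$ satisfy $n/(\gamma\log n)\to s\in[0,\infty)$. Let $U$ be an open ball whose closure lies in the interior of $\mathcal X$ and consists of non-flat points. Put

$$\alpha=d_x-s\min_{\overline U}I.$$

(a) If $\alpha<0$, then w.h.p. $F_\gamma$ has no stationary point in $U$.

(b) If $\alpha>0$, then $\log\mathcal N_{\min}(U)/\log n\to\alpha$ in probability. For finite $\gamma$, the same limit holds for $\mathcal N_{\rm stat}(U)$.

**Corollary 1.** Suppose Assumptions 1–3 hold.

(a) Let $U$ be as in Theorem 1, with $\nabla\bar\phi\ne0$ on $\overline U$. Put $\gamma_c=(\min_{\overline U}I)\,n/(d_x\log n)$ and fix $\epsilon>0$. If $\gamma\to\infty$ and $\gamma\le(1-\epsilon)\gamma_c$, then w.h.p. $F_\gamma$ has no stationary point in $U$. If $\gamma\ge(1+\epsilon)\gamma_c$, then w.h.p. it has a local minimizer in $U$.

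(b) Let $\gamma\gg n/\log n$ or $\gamma=\infty$. Fix $\delta>0$ and a compact set of non-flat interior points of $\mathcal X$. W.h.p. every point of this set is within $\delta$ of a local minimizer of $F_\gamma$.

*Proof.* For (a), pass to subsequences along which $n/(\gamma\log n)$ converges. Apply Theorem 1 if the limit is finite, and Proposition 1 of Sec. 4 if it is infinite. For (b), cover the set by finitely many small balls and take $s=0$. ∎

Whenever the function in (b) is locally Lipschitz, every point of the set is therefore $(\delta,0)$-Goldstein stationary, however large $\nabla\bar\phi$ is there.

**Technical insight.** The following heuristic explains the formula. The constraints that switch between $z^0$ and $z^\sigma=z^0+u/\gamma$ resemble a Poisson sample of intensity $(n/\gamma)|w^\top u|\,d\nu_x$. Stationarity requires the signed sum of their normals to be about $(n/\gamma)b_x(u)$. This has probability about $e^{-(n/\gamma)I(x)}\approx n^{-sI(x)}$, and there are about $n^{d_x}$ locations.

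**Technical challenges.** The LL solution depends on the same constraints whose fluctuations must be estimated. Also, when $d_x\ge2$, different locations share constraints and are not independent. Sec. 3.2 resolves the first issue and Sec. 3.4 the second.

### 3.2 The constraints seen from the lower-level solution

Fix a reference point $x_*$. Put $z_*=\bar z(x_*)$ and $w_i=\nabla c_i(z_*)$, and drop the subscript $x_*$ from $Q,\nu,b,\Lambda$. For a given $x$, define the rescaled offsets

$$t_i=\frac{\xi_i-c_i(z^0(x))}h.$$

Let $\mathcal G_x$ be generated by $W_1,\dots,W_n$, the signs of the $t_i$ in $\{-,0,+\}$, and the offsets of the active constraints.

**Lemma 4.** The point $z^0(x)$ is $\mathcal G_x$-measurable. Given $\mathcal G_x$, the inactive offsets are independent, each with density $p$ conditioned to its side of $c_i(z^0(x))$. Moving these offsets within their sides does not change $z^0(x)$.

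*Proof.* Fix a partition $(A_-,A_0,A_+)$ of the indices. Let $y_A$ minimize, at the given $x$,

$$\sum_ir_i+\sum_{i\in A_-}c_i+\sum_{i\in A_0}[c_i-\xi_i]_+.$$

This point depends only on the $W_i$ and the offsets in $A_0$.

Suppose the signs of $\xi_i-c_i(x,y)$ follow the partition at some $y$. Near that $y$, the displayed function agrees with $ng(x,\cdot)$ up to a constant. By strong convexity, the signs follow the partition at $y^0(x)$ if and only if they do at $y_A$, and then $y^0(x)=y_A$.

Given the $W_i$ and the offsets in $A_0$, the condition at $y_A$ restricts each remaining offset to a half-line. This product structure proves the lemma. ∎

Define $\chi(t,a)=\mathbf 1\{t<a\}-\mathbf 1\{t<0\}$.

**Lemma 5.** Fix $K>0$ and a bounded measurable function $\psi(w,t)$ that vanishes for $|t|>K$. On regular samples, if $1/\log n\le\delta\le\frac12$, $\|z^0(x)-z_*\|\le\delta$ and $\|e\|\le K$, then

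$$\frac1{\log n}\sum_i\mathbb E[\psi(w_i,t_i)\mid\mathcal G_x]=\iint\psi\,dt\,d\nu+\mathcal O(\delta),\tag{7}$$

$$\frac{\Gamma(z^0(x)+he)-\Gamma(z^0(x))}h=Qe+\frac1{\log n}\sum_iw_i\,\chi(t_i,w_i^\top e)+\mathcal O(\omega(\delta)).\tag{8}$$

The constants depend on $\psi$ only through $K$ and $\sup|\psi|$.

*Proof.* Write $z=z^0(x)$. By Lemma 4, an inactive $t_i$ has conditional density $hq_i(1+\mathcal O(h))$ on its side of $[-K,K]$. Here $q_i$ is $p(c_i(z))$ divided by the probability of that side, and it is bounded. Active indices contribute $\mathcal O(1)$ to the sum. So the left side of (7) equals

$$\frac1n\sum_iq_i\int_{\text{side }i}\psi(w_i,t)\,dt+\mathcal O(\delta).$$

Now compute the sides and the $q_i$ at $z_*$ instead of $z$. At most $N(z_*,C\delta)\le Cn\delta$ sides change, and every other $q_i$ changes by $\mathcal O(\delta)$. The new summands are bounded and i.i.d., with mean $\iint\psi\,dt\,d\nu$. Hoeffding's inequality with tolerance $n^{-1/3}$ proves (7).

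For (8), put $z'=z+he$ and split $\Gamma(z')-\Gamma(z)$ into two parts. The first holds the indicators at their values at $z$. It equals $h(Qe+\mathcal O(\delta))$, by Taylor expansion and the same comparison with $z_*$. The second part is

$$\frac1n\sum_i\big(\mathbf 1\{c_i(z')>\xi_i\}-\mathbf 1\{c_i(z)>\xi_i\}\big)\nabla c_i(z').$$

We have $c_i(z')-c_i(z)=h(w_i^\top e+\mathcal O(\delta))$. Hence the difference of indicators equals $\chi(t_i,w_i^\top e)$, except at $N(z',C\delta h)=\mathcal O(\omega(\delta)\log n)$ indices or fewer. Only $\mathcal O(\log n)$ terms are nonzero, and in each of them $\nabla c_i(z')=w_i+\mathcal O(\delta)$. Dividing by $h$ gives (8). ∎

### 3.3 Proof of Theorem 1: the upper bound

If $s=0$, it suffices that $U$ meets $\mathcal O(n^{d_x})$ cells. So let $s>0$, and fix $\epsilon>0$ and $x_*\in\overline U$.

By Lemma 1(a), the vectors $\gamma(z^\sigma-z^0)$ lie in a fixed compact ball $\mathcal B\subset V$. By continuity and compactness there is $\Theta<\infty$ such that each $u\in\mathcal B$ has a vector $\theta_u$ with

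$$\|\theta_u\|\le\Theta,\qquad\theta_u^\top b(u)-\Lambda(u,\theta_u)\ge I(x_*)-\epsilon.$$

Fix a small $\delta>0$ and a finite $\delta$-net of $\mathcal B$. Let $U_*$ be a neighborhood of $x_*$ on which $\|\bar z(x)-z_*\|\le\delta/2$.

Suppose the sample is regular and $x'\in U_*$ is stationary. Let $x$ be the corner of its cell, and let $u$ be a net point within $\delta$ of $\gamma(z^\sigma(x')-z^0(x'))$. Since $\sigma=(s+o(1))h$, (5) places $z^0(x')$ within $\mathcal O(\delta h)$ of $z^0(x)$, and $z^\sigma(x')$ within $\mathcal O(\delta h)$ of $z^0(x)+hsu$. Lemma 1(c) with $\pi=0$, together with (4) and (8), then gives

$$Y_x(u):=\frac1{\log n}\sum_iw_i\,\chi(t_i,sw_i^\top u)=s\,b(u)+\mathcal O(\omega(\delta)).\tag{9}$$

Apply (7) to $\psi=\exp\big(\theta_u^\top w\,\chi(t,sw^\top u)\big)-1$, whose integral is $s\Lambda(u,\theta_u)$. The event that (7) holds at $x$ is $\mathcal G_x$-measurable. On it, Lemma 4 and the inequality $1+a\le e^a$ give

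$$\mathbb E\big[n^{\theta_u^\top Y_x(u)}\mid\mathcal G_x\big]\le n^{s\Lambda(u,\theta_u)+\mathcal O(\delta)}.$$

By Markov's inequality, the probability that the sample is regular and (9) holds is at most $n^{-s(I(x_*)-\epsilon)+\mathcal O(\omega(\delta))}$.

Choose $\delta$ so that the last term in the exponent is at most $\epsilon$. Sum over the net and over the $\mathcal O(n^{d_x})$ cells, and cover $\overline U$ by finitely many sets $U_*$. This yields

$$\mathbb E\big[\mathcal N_{\rm stat}(U)\,\mathbf 1_{\rm regular}\big]\le Cn^{\alpha+(s+1)\epsilon}.$$

Local minimizers are stationary and $\epsilon$ is arbitrary. Markov's inequality therefore proves (a) and the upper bound in (b). ∎

### 3.4 Proof of Theorem 1: the lower bound

By continuity of $I$, it suffices to fix $x_*\in U$ with $sI(x_*)<d_x$ and show that w.h.p. $\mathcal N_{\min}(U)\ge n^{d_x-sI(x_*)-\mathcal O(\epsilon)}$ for each small $\epsilon>0$.

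Take $u$ and $\lambda_0$ from Lemma 3, and let $M=Q+\int\lambda_0ww^\top d\nu$. Write $\nabla f_*=\nabla f(z_*)$, so that $Mu=-\nabla f_*$.

**Step 1: a local density of constraints that creates a well.** Let $\kappa,m>0$ be small and $K$ large. For $t$ within $\kappa$ of the segment joining $0$ and $sw^\top u$, put

$$\lambda(w,t)=\lambda_0(w)\Big(1+m\operatorname{sgn}(w^\top u)\big(t-\tfrac s2w^\top u\big)\Big).$$

On each of $(K,2K]$ and $[-2K,-K)$, let $\lambda(w,\cdot)$ be the constant that gives it mean one on $(0,2K]$ and on $[-2K,0)$, respectively. These constants are $1+\mathcal O(1/K)$. Elsewhere put $\lambda=1$.

Then $\lambda$ is bounded above and away from zero. By (6), for suitable $\kappa$ and $K$ and all small $m$,

$$\iint\lambda\log\lambda\,dt\,d\nu=\iint H(\lambda)\,dt\,d\nu\le s(I(x_*)+\epsilon)+\epsilon.\tag{10}$$

Consider the vector field

$$\mathcal F(e)=Qe+\int w\int_0^{w^\top e}\lambda(w,t)\,dt\,d\nu(w).$$

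On a neighborhood of the segment $[0,su]$ that does not depend on $m$, we have $\mathcal F(e)=Me+m\Pi(e)$, where

$$\Pi(e)=\frac12\int\lambda_0\operatorname{sgn}(w^\top u)\,(w^\top e)\,(w^\top e-sw^\top u)\,w\,d\nu.$$

For $a\in\mathbb R^{d_x}$ and $\tau\in[0,1]$, we seek a vector $e_\tau(a)$ with $x$-part $a$ such that

$$\mathcal F(e_\tau(a))+\tau s\nabla f_*\ \perp\ V.\tag{11}$$

Let $\bar e(a)$ be the vector with $x$-part $a$ for which $M\bar e(a)\perp V$. Fix a small $\varrho>0$ and take $\|a\|\le\varrho$. For $m=0$, the solution of (11) is $\bar e(a)+\tau su$.

The $yy$-block of $M$ is positive definite. So the implicit function theorem gives, uniformly in $a$ and $\tau$,

$$e_\tau(a)=\bar e(a)+\tau su+me'+\mathcal O(m^2),\qquad e'\in V,\qquad Me'+\Pi(\bar e(a)+\tau su)\perp V.$$

Since $\nabla f_*=-Mu$ and $u\in V$, we get

$$\nabla f_*^\top\bar e(a)=0,\qquad\nabla f_*^\top e'=u^\top\Pi(\bar e(a)+\tau su).$$

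Put $A=w^\top\bar e(a)$ and $B=w^\top u$. The last quantity is the integral of $\frac12\lambda_0|B|\,(A+\tau sB)(A+(\tau-1)sB)$ against $\nu$. Its cross term $(2\tau-1)sAB$ integrates to zero over $\tau$. Hence $\Phi(a):=\int_0^1\nabla f_*^\top e_\tau(a)\,d\tau$ satisfies

$$\Phi(a)-\Phi(0)=\frac m2\int\lambda_0\,|w^\top u|\,(w^\top\bar e(a))^2\,d\nu+\mathcal O(m^2).$$

The integral is positive for $a\neq0$, because $\nu$ has a density. Fix $m$ so small that

$$\min_{\|a\|=\varrho}\Phi(a)-\Phi(0)=:2D_0>0.\tag{12}$$

**Step 2: planting the well.** Let the set of *sites* $\mathcal S$ be a grid of spacing $n^{-1+\epsilon}$ in the ball of radius $n^{-2\epsilon}$ around $x_*$. Then $|\mathcal S|\ge n^{d_x(1-3\epsilon)}/C$. By (5), Lemma 5 applies at every site with $\delta=1/\log n$. All estimates below are uniform over sites.

Define the depth at a site by

$$D_x=\frac1h\Big(\min_{\|a\|=\varrho}F_\gamma(x+ha)-F_\gamma(x)\Big).$$

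If $D_x>0$, then $F_\gamma$ has a local minimizer within $\varrho h$ of $x$. Minimizers obtained from different sites lie in different cells.

To *plant at $x$*, redraw each $t_i$ with $0<|t_i|\le2K$ independently, on its own side of that window, with density $\lambda(w_i,\cdot)/(2K)$. Let $\mathbb P_x$ be the law of the resulting sample.

By Lemma 4, planting preserves $z^0(x)$ and the data generating $\mathcal G_x$. Given $\mathcal G_x$, the offsets remain independent. Their densities are multiplied by $\lambda(1+\mathcal O(h))$ inside the window and are unchanged outside it. Thus

$$\frac{d\mathbb P_x}{d\mathbb P}=\prod_{0<|t_i|\le2K}\lambda(w_i,t_i)\,(1+\mathcal O(h)).$$

Let $\psi$ be as in Lemma 5. Under $\mathbb P_x$, the sum $\sum_i\psi(w_i,t_i)$ has conditional variance $\mathcal O(\log n)$. Applying (7) to $\psi\lambda$ and using Chebyshev's inequality gives

$$\frac1{\log n}\sum_i\psi(w_i,t_i)\longrightarrow\iint\psi\lambda\,dt\,d\nu\qquad\text{in }\mathbb P_x\text{-probability}.\tag{13}$$

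Put $\ell=s(I(x_*)+\epsilon)+2\epsilon$, which is less than $d_x$ for small $\epsilon$. Taking $\psi=\log\lambda$ in (13) and using (10), we obtain

$$\frac{d\mathbb P_x}{d\mathbb P}\le n^\ell\qquad\text{w.h.p. under }\mathbb P_x.\tag{14}$$

Since $n^\ell\,\mathbb P(\text{not regular})\to0$, the planted sample is also regular w.h.p.

**Step 3: the planted sample has a well at $x$.** By (8) and (13), for each fixed $e$,

$$h^{-1}\big(\Gamma(z^0(x)+he)-\Gamma(z^0(x))\big)\to\mathcal F(e)\qquad\text{in }\mathbb P_x\text{-probability}.$$

By (4) and a finite net, the convergence is uniform on bounded sets.

We also have $\Gamma_y(z^0(x))=\mathcal O(1/n)=o(h)$. So (11) shows that $\Gamma_y+\tau\sigma\nabla_yf$ is $o(h)$ at the point $z^0(x)+he_\tau(a)$. Lemma 1(a) gives

$$z^{\tau\sigma}(x+ha)=z^0(x)+he_\tau(a)+o(h),$$

uniformly in $\tau\in[0,1]$ and $\|a\|\le\varrho$. By Lemma 1(b),

$$F_\gamma(x+ha)=f(z^0(x))+h\Phi(a)+o(h).$$

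In view of (12), $D_x\ge D_0$ w.h.p. under $\mathbb P_x$.

**Step 4: planting barely affects other sites.** Suppose the original sample is regular, and let $x'\neq x$ be another site. Consider an original solution $z''=z^{\tau\sigma}(x'+ha)$ with $\|a\|\le\varrho$. By (5) and Lemma 1(a), it lies within $Ch$ of $z^0(x')$.

Redrawing $\xi_i$ changes the subdifferential at $z''$ only if $c_i(z'')$ lies between the old and new offsets, endpoints included. Such an index is counted by both $N(z^0(x),K'h)$ and $N(z^0(x'),K'h)$, for a fixed $K'$.

By (5), the distance between $z^0(x)$ and $z^0(x')$ lies in $[n^{-1+\epsilon},n^{-\epsilon}]$. Lemma 2(c) therefore allows only $\mathcal O(1)$ such indices. By strong convexity, the solution moves by $\mathcal O(1/n)=o(h)$. By Lemma 1(b), $D_{x'}$ changes by $o(1)$, simultaneously for all $x'\ne x$.

**Step 5: counting.** Let $k=\lfloor n^{d_x(1-3\epsilon)-\ell-\epsilon}\rfloor$, with $\epsilon$ small enough that the exponent is positive. Let $E$ be the event that at most $k$ sites have positive depth. Let $\mathcal A_x$ be the event that

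- $D_x\ge D_0$;
- at most $k+1$ sites have depth at least $D_0$;
- $d\mathbb P_x/d\mathbb P\le n^\ell$.

By Steps 2–4, planting at $x$ turns a sample in $E$ into a sample in $\mathcal A_x$, except with probability $o(1)$. Hence

$$\mathbb P(\mathcal A_x)\ge n^{-\ell}\,\mathbb P_x(\mathcal A_x)\ge n^{-\ell}\big(\mathbb P(E)-o(1)\big).$$

No sample belongs to more than $k+1$ of the events $\mathcal A_x$. Summing over sites gives

$$\mathbb P(E)\le\frac{(k+1)\,n^\ell}{|\mathcal S|}+o(1)\longrightarrow0.$$

Thus w.h.p. $\mathcal N_{\min}(U)>k=n^{d_x-sI(x_*)-\mathcal O(\epsilon)}$. This completes the proof of Theorem 1. ∎

## 4 Constant Step Sizes Below the Critical Penalty

This section needs only Assumptions 1–2. Define

$$\mathcal E=\frac1\gamma+\sqrt{\frac{\gamma\log n}n}.$$

### 4.1 Uniform smoothness up to an additive error

Suppose $\mathcal E$ is small and $u\in V$ is bounded. On regular samples, Lemma 2(b) and the Lipschitz continuity of $\nabla^2\bar g$ give, uniformly for $z,z+u/\gamma\in\mathcal Z$,

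$$\gamma\big(\Gamma(z+u/\gamma)-\Gamma(z)\big)=\nabla^2\bar g(z)\,u+\mathcal O(\mathcal E).\tag{15}$$

**Proposition 1.** Under Assumptions 1–2 there are $c_0,C>0$ with the following property. If $\mathcal E\le c_0$, then with probability $1-\mathcal O(n^{-2d})$,

$$\|\pi-\nabla\bar\phi(x)\|\le C\mathcal E\qquad\text{for all }x\in\mathcal X\text{ and }\pi\in\partial F_\gamma(x).$$

*Proof.* Put $u=\gamma(z^\sigma-z^0)$. By Lemma 1(c), (5) and (15),

$$(\pi,0)=\nabla f(\bar z)+\nabla^2\bar g(\bar z)u+\mathcal O(\mathcal E).$$

Compare this with (3). The $y$-part gives $u=\bar u+\mathcal O(\mathcal E)$, and the $x$-part then gives the claim. ∎

Thus subgradients at $x$ and $x'$ differ by at most $C\|x-x'\|+C\mathcal E$. This is a valid form, for problem (1), of the uniform smoothness proposed in [1].

### 4.2 A fully single-loop method without multipliers

Algorithm 1 is the alternating penalty scheme of [1, 3], with one step for each variable and with violation indicators in place of multipliers.

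**Algorithm 1.** Start from $x_0\in\mathcal X$ and $y_0=y_0'=0$. For $t=0,1,\dots$, set

$$
\begin{aligned}
y_{t+1}&=y_t-\beta\,\Gamma_y(x_t,y_t),\\
y'_{t+1}&=y'_t-\beta\big(\Gamma_y(x_t,y'_t)+\gamma^{-1}\nabla_yf(x_t,y'_t)\big),\\
x_{t+1}&=\operatorname{Proj}_{\mathcal X}\Big(x_t-\eta\big[\nabla_xf(x_t,y'_t)+\gamma\big(\Gamma_x(x_t,y'_t)-\Gamma_x(x_t,y_t)\big)\big]\Big).
\end{aligned}
$$

Let $G(x)=\eta^{-1}\big(x-\operatorname{Proj}_{\mathcal X}(x-\eta\nabla\bar\phi(x))\big)$ be the population gradient mapping.

**Theorem 2.** Under Assumptions 1–2 there are $\beta,\eta,c_0,C>0$, independent of $n$ and $\gamma$, with the following property. If $\mathcal E\le c_0$, then with probability $1-\mathcal O(n^{-2d})$, for all $T\ge1$,

$$\frac1T\sum_{t<T}\|G(x_t)\|^2\le C\Big(\frac1T+\frac1{\gamma^2}+\frac{\gamma\log n}n\Big).\tag{16}$$

The same bound holds when $G$ is formed with any subgradient of $F_\gamma$.

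Suppose in addition that $\bar\phi-\min_{\mathcal X}\bar\phi\le C'\|G\|^2$ on $\mathcal X$, and take $\gamma=(n/\log n)^{1/3}$. Then

$$\frac1T\sum_{t<T}\phi(x_t)-\min_{\mathcal X}\phi=\mathcal O\Big(\frac1T+\sqrt{\frac{\log n}n}\Big).\tag{17}$$

*Proof.* Work on a regular sample, and take $\beta=1/\sup_{\mathcal Z}\|\nabla^2\bar g\|$. Put $z_t=(x_t,y_t)$, $u_t=\gamma(0,y'_t-y_t)$ and

$$\mathcal R_t=\nabla f(z_t+u_t/\gamma)+\gamma\big(\Gamma(z_t+u_t/\gamma)-\Gamma(z_t)\big).$$

The algorithm updates $u_t$ by $-\beta$ times the $y$-part of $\mathcal R_t$. It updates $x_t$ using the $x$-part.

*Boundedness.* Let $L_1$ bound $\|\nabla_yf\|$ on $\mathcal Z$. Suppose that $\|y_t\|\le R$ and $\|u_t\|\le(L_1+1)/\mu$. By (15),

$$\mathcal R_t=\nabla f(z_t)+\nabla^2\bar g(z_t)u_t+\mathcal O(\mathcal E).$$

For small $c_0$, this and Lemma 2(b) give

$$\|y_{t+1}\|\le(1-\beta\mu)\|y_t\|+\beta(C_0+1),\qquad\|u_{t+1}\|\le(1-\beta\mu)\|u_t\|+\beta(L_1+1).$$

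Both bounds therefore persist by induction.

*Tracking.* Let $A_t=\|y_t-\bar y(x_t)\|$, $B_t=\|u_t-\bar u(x_t)\|$ and $\Delta_t=\|x_{t+1}-x_t\|$. By (3),

$$\mathcal R_t=(\nabla\bar\phi(x_t),0)+\nabla^2\bar g(\bar z(x_t))\big(u_t-\bar u(x_t)\big)+\mathcal O(A_t+\mathcal E).\tag{18}$$

Since $\bar y$ and $\bar u$ are Lipschitz,

$$
\begin{aligned}
A_{t+1}&\le(1-\beta\mu)A_t+C(\mathcal E+\Delta_t),\\
B_{t+1}&\le(1-\beta\mu)B_t+C_1\beta A_t+C(\mathcal E+\Delta_t).
\end{aligned}
$$

So $S_t=B_t+(2C_1/\mu)A_t$ satisfies $S_{t+1}\le(1-\beta\mu/2)S_t+C(\mathcal E+\Delta_t)$. It follows that

$$\sum_{t<T}S_t^2\le C\Big(1+T\mathcal E^2+\sum_{t<T}\Delta_t^2\Big).\tag{19}$$

*Descent.* By (18), the direction used for $x_t$ is within $C(S_t+\mathcal E)$ of $\nabla\bar\phi(x_t)$. Let $\eta$ be at most the inverse smoothness constant of $\bar\phi$. The projection inequality and Young's inequality give

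$$\bar\phi(x_{t+1})\le\bar\phi(x_t)-\frac{\Delta_t^2}{4\eta}+C\eta\,(S_t^2+\mathcal E^2).$$

Sum over $t$ and insert (19). The constants so far do not depend on $\eta$, so a small fixed $\eta$ absorbs the terms $\Delta_t^2$ on the right. Hence $\sum_{t<T}(\Delta_t^2+S_t^2)\le C(1+T\mathcal E^2)$.

Nonexpansiveness of the projection gives $\|G(x_t)\|\le\Delta_t/\eta+C(S_t+\mathcal E)$, which proves (16). The statement for $F_\gamma$ follows from Proposition 1. For (17), combine (16) with $\sup_{\mathcal X}|\phi-\bar\phi|\le C\sqrt h$, which follows from (5). ∎

With $\gamma=(n/\log n)^{1/3}$, Algorithm 1 reaches squared accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations for every $\epsilon\ge C(\log n/n)^{2/3}$. Each iteration evaluates $\Gamma$ twice and $\nabla f$ once. For comparison, the single-loop bound stated in [1, Theorem 3] for deterministic uncoupled constraints is $\mathcal O(\gamma^2/T)$.

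**Example 1.** Take $f=\frac K2\|x\|^2+y_1$, $r=\frac12\|y\|^2$ and $c=W^\top z$. Let $W$ be uniform on the unit ball, let $\xi$ be Gaussian, and let $\mathcal X$ be the unit ball. Every point is non-flat. For large $K$, the function $\bar\phi$ is strongly convex with an interior minimizer, so it is gradient dominated.

By Theorem 1, w.h.p. $\phi$ has $n^{d_x-o(1)}$ or more local minimizers in any fixed ball inside $\mathcal X$. By (17), Algorithm 1 still approaches the global minimum of this same function $\phi$, up to $\mathcal O(\sqrt{\log n/n})$.

## 5 Conclusions

For lower levels with many random soft constraints, the penalty acts as a smoothing parameter. Well below $n/\log n$, it averages out changes of the active set, and constant-step single-loop descent attains the smooth rate down to a statistical floor. At order $n/\log n$, local minimizers spread through the sublevel sets of $I$. Beyond that order, they appear throughout the non-flat region.

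These results assume soft constraints and fixed dimensions, and we do not decide the boundary case $\alpha=0$. The wells that we construct have width and depth of order $\log n/n$. Theorem 1 thus limits what stationarity and local optimality can certify, but it is not a lower bound for algorithms that step over such wells.

## Appendix A: Proof of Lemma 2

Take a $1/n$-net of $\mathcal Z$ with $\mathcal O(n^d)$ points. Moving to the nearest net point changes each $c_i$ by $\mathcal O(1/n)$. For the counting bounds, it therefore suffices to treat net points and dyadic radii. We use the binomial bound $\mathbb P(X\ge k)\le(e\,\mathbb EX/k)^k$.

**(a)** We have $\mathbb EN(z,\rho)\le Cn\rho$. For $\rho\ge h$ and $k=C'n\rho$ with $C'$ large, the tail is at most $n^{-C'}$.

For $\rho=\delta h$, take $k=C'\omega(\delta)\log n$. Since $\sqrt\delta\log(1/\delta)\le1$, the tail is at most $(\sqrt\delta)^k=n^{-C'/2}$ when $C'\ge eC$. A union bound with large $C'$ proves (a).

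**(b)** The summands of $\Gamma(z)-\Gamma(z')$ are bounded. Their second moments are at most $C\|z-z'\|$, because the two indicators differ with probability at most $C\|z-z'\|$. Bernstein's inequality, applied to each coordinate, gives both estimates at net points. By (a), moving to the net changes $\Xi$ by $\mathcal O(h)$.

**(c)** An index counted at both points satisfies $|c_i(z)-c_i(z')|\le2Kh$, and hence

$$|\nabla c_i(z)^\top(z'-z)|\le2Kh+C\|z-z'\|^2.$$

The vector $\nabla c_i(z)$ is bounded and has a bounded density, so its one-dimensional projections have bounded densities. The displayed event thus has probability at most $C(h/\|z-z'\|+\|z-z'\|)$.

Given $W_i$, the offset must also lie in an interval of length $2Kh$. So each index is counted twice with probability at most $Cn^{-1-\epsilon}\log^2n$. For large $n$, at least $j$ indices are counted twice with probability at most $n^{-j\epsilon/2}$. Choose a large constant $j$ and take a union bound over pairs of net points, with $K$ replaced by $K+1$. ∎

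## Appendix B: Proof of Lemma 3

Fix a non-flat $x$. Let $J(u)\ge0$ denote the supremum in Definition 1. The expression under the supremum is concave in $\theta$ and jointly continuous in $(x,u,\theta)$.

**Where $J$ is finite.** Taking $\theta=-tu$ with $t\to\infty$ shows that $J(u)<\infty$ requires $u^\top b(u)\ge0$. This forces $\|u\|\le\|\nabla_yf\|/\mu$. So the infimum is over a fixed compact set. It is therefore attained, and $I$ is lower semicontinuous. Also $J(0)=\infty$, because $\nabla f\ne0$.

Conversely, let $b'$ be any vector with $u^\top b'>0$. We claim that $\theta^\top b'-\Lambda(u,\theta)$ tends to $-\infty$ along every ray.

- Along $-u$, this follows from $u^\top b'>0$, since $\Lambda$ is bounded below.
- For any other direction $\theta$, the open cone $\{w:u^\top w>0,\ \theta^\top w>0\}$ is nonempty. By Assumption 3, $\Lambda$ grows exponentially along the ray.

By concavity, the superlevel sets are compact and the supremum is attained. For $u=-t(0,\nabla_yf)$ with small $t>0$, we have $u^\top b(u)>0$. Hence $I(x)<\infty$.

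**The infimum can be restricted to $u^\top b(u)>0$.** Suppose $J(u)<\infty$ and $u^\top b(u)=0$. Then $u\ne0$ and $u^\top b(0)=u^\top Qu>0$. Let $\Lambda_u^*$ be the convex conjugate of $\Lambda(u,\cdot)$. For $t\in(\frac12,1)$, put $\tau=(1-t)/t$. Homogeneity and convexity give

$$J(tu)=t\,\Lambda_u^*\big(b(u)+\tau b(0)\big)\le t(1-\tau)J(u)+t\tau\,\Lambda_u^*\big(b(u)+b(0)\big).$$

The last conjugate is finite by the claim above. So $\limsup_{t\uparrow1}J(tu)\le J(u)$, while $(tu)^\top b(tu)=t(1-t)u^\top Qu>0$.

**Continuity and (6).** Choose $u$ with $u^\top b(u)>0$ and $J(u)\le I(x)+\epsilon$. There is a sphere in $\theta$ on which the expression under the supremum is below $-1$, whereas it is $0$ at $\theta=0$. This persists for nearby $x$, so the supremum is attained inside the sphere and is continuous in $x$. Thus $I$ is upper semicontinuous, and hence continuous.

Let $\theta$ be a maximizer, and put $\lambda_0(w)=\exp(\operatorname{sgn}(w^\top u)\theta^\top w)$. The optimality condition is $b(u)=\int\lambda_0ww^\top u\,d\nu$. Substituting it gives $J(u)=\int|w^\top u|H(\lambda_0)\,d\nu$. This proves (6).

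**Zeros.** We have $J(u)=0$ exactly when $\theta=0$ is a maximizer, that is, when $\nabla f(\bar z)+\nabla^2\bar g(\bar z)u=0$. By (3), such a $u\in V$ exists if and only if $\nabla\bar\phi(x)=0$. ∎
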